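\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Recurrence in Games via Regret:\\
An Elementary Proof of the Cheung--Piliouras Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Piliouras proved that convex combinations of
Follow-the-Regularized-Leader (FTRL) dynamics are Poincar\'e recurrent in
graphical constant-sum games with a fully-mixed Nash equilibrium. Their proof
builds a conserved energy from the regularizers and uses the boundedness of its
level sets. We show that a regret bound can replace this construction. The
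regrets, weighted by the equilibrium, add up to zero. Each is bounded above, so
each is also bounded below, and hence cumulative payoff differences stay
bounded. Recurrence then follows from a pigeonhole count, carried out for maps
that update one coordinate at a time. The proof is self-contained, and needs
neither smoothness nor strong convexity of the regularizers.
\end{abstract}

\begin{figure}[h]
\centering\small
\begin{tabular}{|p{0.17\textwidth}|p{0.37\textwidth}|p{0.35\textwidth}|}
\hline
 & \textbf{Via energy \cite{CP21}} & \textbf{Via regret (this paper)}\\
\hline
\textbf{one agent} & gradient of the convex conjugate, exact energy balance
 & an upper bound on regret\\
\hline
\textbf{all agents} & interconnection of lossless operators
 & weighted regrets add up to zero\\
\hline
\textbf{boundedness} & level-set lemma from \cite[App.~D]{MPP18}
 & non-negative terms with a fixed sum\\
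\hline
\textbf{recurrence} & Liouville's formula, followed by Poincar\'e's theorem
 & a pigeonhole count and a limit\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{fig:compare}
\end{figure}

\section{Introduction}

Regret measures how much better a learner could have done by committing to one
action. In continuous time, FTRL keeps regret below a constant whatever payoffs
it faces \cite{KM17,MPP18}. Guarantees of this kind are most often used to
describe time averages of play.

The trajectories themselves have been studied by other means. In zero-sum games
with a fully-mixed equilibrium, almost every trajectory keeps coming back near
its starting point. Piliouras and Shamma \cite{PS14} proved this for Replicator
Dynamic, and Mertikopoulos, Papadimitriou and Piliouras \cite{MPP18} for FTRL.
Cheung and Piliouras \cite{CP21} extended it to convex combinations of FTRL
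dynamics, using passivity from control theory. These proofs share a plan: find
an energy adapted to the learners, show that it is conserved, show that its
level sets are bounded, and invoke the theorems of Liouville and Poincar\'e.
The extensions to periodic games \cite{FSSPR21} and to harmonic games
\cite{LMPPP24} also rest on a conserved energy and volume preservation. This
suggests a question:
\begin{quote}
\emph{Can recurrence be deduced from the regret bound, with no further analysis
of the learners?}
\end{quote}

\paragraph{Our Contributions.}
We show that it can, and so obtain an elementary proof of the main theorem of
\cite{CP21}, restated below as Theorem~\ref{thm:main}.
Figure~\ref{fig:compare} compares the two arguments.

The main saving is Lemma~\ref{lem:bounded}, which gets bounded orbits from one
linear identity in which no regularizer appears. Storage functions, their
derivatives and their level sets all drop out. Convex combinations need no
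theory of their own, since regret is affine in the strategy played.

When the dynamics are continuously differentiable, the two classical theorems
finish the proof at once. However, Online Gradient Descent is not of this kind,
and strict convexity of a regularizer only guarantees a continuous vector
field. We therefore replace both theorems by one direct argument that works for
continuous fields (Lemma~\ref{lem:return}). The only results quoted in the
proof of Theorem~\ref{thm:main} are Fubini's theorem, Fatou's lemma and the
Arzel\`a--Ascoli theorem.

Several ingredients are borrowed. Lemma~\ref{lem:regret} is known
\cite{KM17,MPP18,CP21}, and we reprove it by the ``be-the-leader'' argument
\cite{KV05}. The payoff identity behind \eqref{eq:balance} is the one that
conserves energy in \cite{PS14,MPP18,CP21}. Anagnostides et al.~\cite{APFS22}
used a non-negative sum of regrets to control trajectories of optimistic
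algorithms, and Zhou, Dong and Wang \cite{ZDW25} used weighted sums; both works
concern convergence. Preserving volume by updating coordinates in turn is
standard in numerical integration \cite{MMQZ08}, and underlies the recurrence
of alternating gradient descent \cite{BGP20}. The pigeonhole idea is
Poincar\'e's, and the passage from polygons to solutions is that of Peano's
existence theorem. Our contribution is the route from regret to recurrence that
these ideas give when put together.

\paragraph{Roadmap.}
Section~\ref{sect:prelim} sets up the model and states the theorem.
Sections~\ref{sect:regret} and~\ref{sect:recurrence} contain the whole proof.
Appendix~\ref{app:strategy}, which the proof does not use, translates the
conclusion to initial conditions specified by mixed strategies.

\section{Preliminary}\label{sect:prelim}

We write $\Delta^n$ for the probability simplex in $\rr^n$, $e_1,\ldots,e_n$
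for its vertices, $\one$ for the all-ones vector, and $\|\cdot\|$ for the
maximum norm.

\paragraph{Learning Dynamic and Regret.}
A learning dynamic is given by a \emph{conversion function}
$f:\rr^n\to\Delta^n$. From an initial state $q^0$ and a continuous payoff
stream $p:[0,\infty)\to\rr^n$, it forms the cumulative payoffs
$q(t)=q^0+\int_0^t p(\tau)\,d\tau$ and plays $x(t)=f(q(t))$. Its regret against
action $j$ is
\begin{equation}\label{eq:regret}
R_j(t)~=~q_j(t)-q_j^0-\int_0^t\inner{x(\tau)}{p(\tau)}\,d\tau .
\end{equation}
It has \emph{constant regret} if for each $q^0$ there is a $C$ such that
$R_j(t)\le C$ for all $p$, $j$ and $t$.

\paragraph{FTRL and Convex Combinations.}
The FTRL dynamic with a continuous, strictly convex regularizer
$h:\Delta^n\to\rr$ has conversion function
\[
f(q)~=~\argmax_{y\in\Delta^n}\,\{\inner{q}{y}-h(y)\}.
\]
This function is continuous: if $q^s\to q$, then every limit point of $f(q^s)$
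is a maximizer for $q$, and the maximizer is unique.\footnote{Continuity of $h$
serves only to make $f$ well defined and continuous. Both facts are also used
in \cite{CP21}.} It also satisfies
\begin{equation}\label{eq:offset}
f(q+r\one)=f(q)\qquad\text{for all } r\in\rr,
\end{equation}
since the objective changes by a constant. A \emph{convex combination of FTRL
dynamics} has conversion function $\sum_\ell\alpha_\ell f^\ell$, where the
$f^\ell$ are finitely many FTRL conversion functions, $\alpha_\ell\ge0$ and
$\sum_\ell\alpha_\ell=1$. It inherits continuity and \eqref{eq:offset}.

\paragraph{Graphical Constant-sum Game.}
Agent $i\in\{1,\ldots,m\}$ has $n_i$ actions. Put $d=\sum_i n_i$ and
$\Delta=\prod_i\Delta^{n_i}\subset\rr^d$. At the profile $x\in\Delta$, the
payoffs to the actions of all agents form the vector $Ax$, where $A$ has blocks
$A^{ik}\in\rr^{n_i\times n_k}$ such that, for some constants $c^{\{i,k\}}$,
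\[
A^{ii}=0,\qquad A^{ik}_{j\ell}+A^{ki}_{\ell j}=c^{\{i,k\}}
\quad\text{for all } i\ne k \text{ and all } j,\ell .
\]
A Nash equilibrium $x^*$ is \emph{fully-mixed} if all its entries are positive.
At such an equilibrium each agent is indifferent among her actions, so
\begin{equation}\label{eq:indifferent}
\inner{x}{Ax^*}=\inner{x^*}{Ax^*}\qquad\text{for all } x\in\Delta .
\end{equation}

\paragraph{Dynamical Game System and Recurrence.}
Let agent $i$ use the conversion function $f_i$, and write
$F(q)=(f_1(q_1),\ldots,f_m(q_m))$ for $q=(q_1,\ldots,q_m)\in\rr^d$. A
\emph{trajectory} is a solution on $[0,\infty)$ of
\[
\dot q(t)=Ax(t),\qquad x(t)=F(q(t)).
\]
Its \emph{payoff differences} are the numbers $q_{ij}(t)-q_{i1}(t)$. It is
\emph{recurrent} if, along some sequence of times tending to infinity, both the
payoff differences and the profile $x(t)$ converge to their initial values.

\begin{theorem}[{\cite[Theorem 19]{CP21}}]\label{thm:main}
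Let each agent of a graphical constant-sum game with a fully-mixed Nash
equilibrium use a convex combination of FTRL dynamics. Then Lebesgue-almost
every $q^0\in\rr^d$ is the initial state of a recurrent trajectory.
\end{theorem}

In \cite{CP21} the system is taken to be well posed, with one trajectory from
each state. The conclusion then says that almost every trajectory is recurrent.
Our proof does not need this uniqueness. Also, \cite{CP21} puts Lebesgue
measure on the initial payoff differences rather than on $q^0$. By Fubini's
theorem this gives the same statement, because by \eqref{eq:offset} adding a
multiple of $\one$ to $q_i^0$ merely translates the trajectories.

\section{Constant Regret and Bounded Orbits}\label{sect:regret}

\subsection{Convex Combinations of FTRL have Constant Regret}

\begin{lemma}\label{lem:regret}
Every convex combination of FTRL dynamics has constant regret.
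\end{lemma}

\begin{proof}
For fixed $q^0$ and $p$, the regret \eqref{eq:regret} of a convex combination
is the same combination of the regrets of its components. So it suffices to
treat a single FTRL dynamic. Let
$v(t)=\max_y\{\inner{q(t)}{y}-h(y)\}$. For $s<t$, the strategy $x(t)$ attains
this maximum at time $t$ and is feasible at time $s$, so
\[
v(t)-v(s)~\le~\inner{x(t)}{q(t)-q(s)}~=~\int_s^t\inner{x(t)}{p(\tau)}\,d\tau .
\]
Sum over a partition of $[0,T]$ and let its mesh tend to zero. As $x$ is
continuous, we get $v(T)-v(0)\le\int_0^T\inner{x}{p}\,d\tau$. Together with
$v(T)\ge q_j(T)-h(e_j)$, this gives $R_j(T)\le v(0)+h(e_j)-q_j^0$.
\end{proof}

\subsection{From Upper Bounds to Two-sided Bounds}

\begin{lemma}\label{lem:bounded}
In a graphical constant-sum game with a fully-mixed Nash equilibrium $x^*$,
suppose that every agent has constant regret. Then the payoff differences are
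bounded along every trajectory.
\end{lemma}

\begin{proof}
For $x,y\in\Delta$ and $i\neq k$ we have
$\inner{x_i}{A^{ik}y_k}+\inner{y_k}{A^{ki}x_i}=c^{\{i,k\}}$. Summing over
ordered pairs gives
\[
\inner{x}{Ay}+\inner{y}{Ax}=2c,\qquad\text{where }
c=\textstyle\sum_{i<k}c^{\{i,k\}} .
\]
Taking $y=x$ shows that $\inner{x}{Ax}=c$ on $\Delta$. Then
\eqref{eq:indifferent} gives $\inner{x}{Ax^*}=c$, and taking $y=x^*$ gives
$\inner{x^*}{Ax}=c$. Hence along a trajectory, if $R_{ij}$ is the regret of
agent $i$ against action $j$,
\begin{equation}\label{eq:balance}
\sum_{i,j}x^*_{ij}R_{ij}(t)
~=~\int_0^t\inner{x^*-x(\tau)}{Ax(\tau)}\,d\tau~=~0 .
\end{equation}
Let $C$ be an upper bound for all these regrets, and let
$\delta=\min_{i,j}x^*_{ij}>0$. The numbers $x^*_{ij}\,(C-R_{ij}(t))$ are
non-negative, and by \eqref{eq:balance} they add up to $mC$. Thus
$0\le C-R_{ij}(t)\le mC/\delta$. By \eqref{eq:regret}, the difference
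$q_{ij}(t)-q_{i1}(t)$ equals its initial value plus $R_{ij}(t)-R_{i1}(t)$, so
it stays within $mC/\delta$ of that value.
\end{proof}

\section{Bounded Orbits and Poincar\'e Recurrence}\label{sect:recurrence}

It remains to use $A^{ii}=0$: the payoff vector of an agent does not depend on
her own state. The next lemma makes no reference to games. For a continuously
differentiable field it is a special case of the theorems of Liouville and
Poincar\'e.

\begin{lemma}\label{lem:return}
Let $V:\rr^d\to\rr^d$ be bounded and continuous, with $V_a(z)$ independent of
$z_a$ for each coordinate $a$. Suppose that every solution of $\dot z=V(z)$ on
$[0,\infty)$ is bounded. Then for almost every $w\in\rr^d$ there is a solution
with $z(0)=w$ and $\liminf_{t\to\infty}\|z(t)-w\|=0$.
\end{lemma}

\begin{proof}
\emph{Taking turns.} For an integer $N\ge1$, a \emph{sweep} performs the
updates $z_a\leftarrow z_a+V_a(z)/N$ for $a=1,\ldots,d$ in turn, each using the
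current $z$. Let $T_N:\rr^d\to\rr^d$ be the result of $N$ sweeps. An update is
a homeomorphism that translates each line parallel to the $a$-th axis along
itself. By Fubini's theorem, $T_N$ is therefore a volume-preserving
homeomorphism.

Fix $w$, and let $K=\sup\|V\|$. Let $z^N$ be the piecewise linear path whose
position at time $s/N$ is the result of $s$ sweeps from $w$, for
$s=0,1,\ldots$ A sweep moves each coordinate once, by at most $K/N$. So $z^N$
is $K$-Lipschitz, and between breakpoints $\dot z^N_a(t)$ is the value of $V_a$
at a point within $K/N$ of $z^N(t)$. By the Arzel\`a--Ascoli theorem, every
sequence $N\to\infty$ has a subsequence along which $z^N$ converges locally
uniformly to a path $z$. Since $V$ is uniformly continuous on bounded sets,
$z(t)=w+\int_0^tV(z(\tau))\,d\tau$. Thus $z$ is a solution starting at $w$, and
along the subsequence
\begin{equation}\label{eq:limit}
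T_N^{\,n}w\to z(n)\qquad\text{for every integer } n\ge1 .
\end{equation}

\emph{Counting.} For an integer $k\ge1$, put $B_k=[-k,k]^d$ and
$M_k=2^k(4k^3)^d$, and consider the Borel set
\[
X_{N,k}=\bigl\{w\in B_k:~T_N^{\,kn}w\in B_k\ \text{ and }\
\|T_N^{\,kn}w-w\|>1/k\ \text{ for } n=1,\ldots,M_k\bigr\}.
\]
Cut $B_k$ into $(2k^2)^d$ cubes of side $1/k$, and let $Q$ be one of them. The
sets $T_N^{\,kn}(X_{N,k}\cap Q)$, for $1\le n\le M_k$, lie in $B_k$ and have
the same volume as $X_{N,k}\cap Q$. They are pairwise disjoint. Indeed, if
$T_N^{\,kn}w=T_N^{\,kn'}w'$ with $n>n'$ and $w,w'\in X_{N,k}\cap Q$, then
$T_N^{\,k(n-n')}w=w'$ is within $1/k$ of $w$, contrary to $w\in X_{N,k}$.
Adding over the cubes,
\[
\vol(X_{N,k})~\le~(2k^2)^d\,(2k)^d/M_k~=~2^{-k}.
\]

\emph{Passing to the limit.} Let $\nu_N(w)$ be the number of $k$ with
$w\in X_{N,k}$. Then $\int\nu_N\le1$ for every $N$, so Fatou's lemma gives
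$\liminf_N\nu_N(w)<\infty$ for almost every $w$. For such a $w$, choose a
sequence $N\to\infty$ along which $\nu_N(w)$ is bounded and \eqref{eq:limit}
holds for a solution $z$ starting at $w$.

Suppose that $\liminf_{t\to\infty}\|z(t)-w\|>0$. As $z$ is bounded, every
sufficiently large $k$ satisfies
\[
\|z(t)\|<k\ \text{ for all } t\ge0,\qquad
\|z(t)-w\|>1/k\ \text{ for all } t\ge k .
\]
These inequalities are strict, and membership in $X_{N,k}$ involves finitely
many iterates. So for each such $k$, \eqref{eq:limit} gives $w\in X_{N,k}$ for
all large $N$ in our sequence. Hence $\nu_N(w)\to\infty$ along it, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Measure the payoffs of each agent relative to her first action, by setting
\[
V_{ij}(z)=(AF(z))_{ij}-(AF(z))_{i1}.
\]
This field is bounded and continuous, and $V_{ij}$ does not depend on $z_i$
because $A^{ii}=0$. Given a solution $z$ of $\dot z=V(z)$, put
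\[
q_i(t)=z_i(t)+\Bigl(\int_0^t(AF(z(\tau)))_{i1}\,d\tau\Bigr)\one .
\]
By \eqref{eq:offset}, $F(q(t))=F(z(t))$. So $q$ is a trajectory, with the same
initial state and the same payoff differences as $z$. These differences are
bounded by Lemmas~\ref{lem:regret} and~\ref{lem:bounded}, and each $z_{i1}$ is
constant. Hence $z$ is bounded.

Lemma~\ref{lem:return} now gives, for almost every $q^0$, a solution with
$z(0)=q^0$ and times $t_s\to\infty$ such that $z(t_s)\to q^0$. At these times
the payoff differences of the corresponding trajectory tend to their initial
values, and $x(t_s)=F(z(t_s))\to F(q^0)=x(0)$.
\end{proof}

\section{Conclusion}

The proof uses three properties of a conversion function: continuity,
\eqref{eq:offset} and constant regret. Theorem~\ref{thm:main} therefore holds
for all learning dynamics with these properties. From the game it uses only the
balance \eqref{eq:balance}, with positive weights, and the fact that an agent's
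payoff vector is a continuous function of the other agents' strategies. The
conserved energy of \cite{MPP18,CP21} carries further information, since it
identifies the surface on which a trajectory moves, but recurrence can be
proved without it.

\begin{thebibliography}{LMPPP24}

\bibitem[APFS22]{APFS22}
I.~Anagnostides, I.~Panageas, G.~Farina and T.~Sandholm.
On last-iterate convergence beyond zero-sum games.
\emph{ICML}, 2022. arXiv:2203.12056.

\bibitem[BGP20]{BGP20}
J.~P.~Bailey, G.~Gidel and G.~Piliouras.
Finite regret and cycles with fixed step-size via alternating gradient
descent-ascent. \emph{COLT}, 2020. arXiv:1907.04392.

\bibitem[CP21]{CP21}
Y.~K.~Cheung and G.~Piliouras.
Online optimization in games via control theory: Connecting regret, passivity
and Poincar\'e recurrence. \emph{ICML}, 2021. arXiv:2106.04748.

\bibitem[FSSPR21]{FSSPR21}
T.~Fiez, R.~Sim, S.~Skoulakis, G.~Piliouras and L.~Ratliff.
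Online learning in periodic zero-sum games.
\emph{NeurIPS}, 2021. arXiv:2111.03377.

\bibitem[KM17]{KM17}
J.~Kwon and P.~Mertikopoulos.
A continuous-time approach to online optimization.
\emph{Journal of Dynamics and Games}, 4(2):125--148, 2017.

\bibitem[KV05]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[LMPPP24]{LMPPP24}
D.~Legacci, P.~Mertikopoulos, C.~H.~Papadimitriou, G.~Piliouras and
B.~S.~R.~Pradelski.
No-regret learning in harmonic games: Extrapolation in the face of conflicting
interests. \emph{NeurIPS}, 2024. arXiv:2412.20203.

\bibitem[MMQZ08]{MMQZ08}
R.~I.~McLachlan, H.~Z.~Munthe-Kaas, G.~R.~W.~Quispel and A.~Zanna.
Explicit volume-preserving splitting methods for linear and quadratic
divergence-free vector fields.
\emph{Foundations of Computational Mathematics}, 8:335--355, 2008.

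\bibitem[MPP18]{MPP18}
P.~Mertikopoulos, C.~Papadimitriou and G.~Piliouras.
Cycles in adversarial regularized learning.
\emph{SODA}, 2018. arXiv:1709.02738.

\bibitem[PS14]{PS14}
G.~Piliouras and J.~S.~Shamma.
Optimization despite chaos: Convex relaxations to complex limit sets via
Poincar\'e recurrence. \emph{SODA}, 2014.

\bibitem[ZDW25]{ZDW25}
N.~Zhou, J.~Dong and B.~Wang.
Pointwise convergence in games with conflicting interest.
arXiv:2505.15454, 2025.

\end{thebibliography}

\appendix

\section{Initial Conditions in the Strategy Space}\label{app:strategy}

Recurrence is sometimes phrased in terms of open subsets of $\Delta$, or of
Lebesgue measure on $\Delta$. We derive these forms from
Theorem~\ref{thm:main}.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] Every fully-mixed profile equals $F(q^0)$ for some $q^0$.
\item[(b)] For every non-empty relatively open $U\subset\Delta$, some
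trajectory has $x(0)\in U$ and $x(t)\in U$ at arbitrarily late times.
\item[(c)] If $F$ is locally Lipschitz, as it is for strongly convex
regularizers, then for almost every $x^0\in\Delta$ all trajectories with
$x(0)=x^0$ are recurrent.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider one agent, with conversion function $f$, and a fully-mixed
strategy $y$. By Peano's theorem, $\dot q=y-f(q)$ has a solution on
$[0,\infty)$, since the right side is bounded and continuous. This solution is
a run of the learning dynamic on the payoff stream $p=y-x$, for which
\[
\sum_jy_jR_j(t)=\int_0^t\inner{y-x(\tau)}{y-x(\tau)}\,d\tau .
\]
The left side is at most the regret bound $C$, so $x(t_s)\to y$ along some
sequence of times. The right side is non-negative, so
$0\le C-R_j(t)\le C/y_j$ as in Lemma~\ref{lem:bounded}. Hence the points
$q(t_s)-q_1(t_s)\one$ are bounded, and $f$ maps any of their limit points
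to $y$.

(b) The set $F^{-1}(U)$ is open, and it is non-empty by (a). So it contains the
initial state of a recurrent trajectory.

(c) Trajectories are now unique. The set $Z$ of initial states of non-recurrent
trajectories is null, and it is invariant under adding a multiple of $\one$ to
any $q_i$. By Fubini's theorem, $Z\cap H$ is null in the subspace
$H=\{q:q_{i1}=0\text{ for all }i\}$. Since $\dim H=d-m=\dim\Delta$ and $F$ is
locally Lipschitz, the set $F(Z)=F(Z\cap H)$ is null in $\Delta$.
\end{proof}

\end{document}
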